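# Shared Labeling: Structural Representations of All k-Node Sets from k·polylog(n) GNN Passes

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we study how many times a graph neural network (GNN) must be run to represent all node sets of a graph. The labeling trick theorem of Zhang et al. shows that a node-most-expressive GNN gives most expressive representations of node sets, provided the graph is relabeled for every target set. For all $k$-node sets of an $n$-node graph this takes $\binom nk$ passes. The subset labeling of Wang, Li and Zhang lowers the count to $\binom n{k-1}$. We first show that the exponent $k-1$ is optimal for methods that read the target nodes in an equivariant family of labeled graphs. Then, we leave this family and propose *shared labeling*, whose labels are chosen at random from the GNN's own outputs, before any target set is known. Under the same assumption on the GNN, and on every graph, $O(k\log^{12}(n/\delta))$ passes give exact most expressive representations of all sets of at most $k$ nodes, with probability $1-\delta$. For links, the number of passes falls from linear to polylogarithmic.

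## 1 Introduction

Many prediction tasks on graphs concern several nodes at once, such as a link, a hyperedge or a subgraph. The strongest invariant representation for such a task is a *structural representation* [3], which gives two node sets the same value exactly when they are isomorphic. Aggregating ordinary node representations does not provide one. On a cycle, for example, all nodes look alike, so all links look alike too.

Two kinds of node labeling repair this. The **labeling trick** [1], abstracted from SEAL [4], marks the target set before the GNN is run. The main theorem of [1] states that a node-most-expressive GNN then yields a structural representation. **Subset labeling** [2], abstracted from ID-GNN [5] and NBFNet [6], has the same guarantee when it marks all target nodes but one and pools over the omitted node. Its passes can be shared between target sets. To our knowledge it gives the best previous bound in the table below.

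| Method | Passes for all links | Passes for all $k$-node sets |
|---|---|---|
| Labeling trick [1] | $\binom n2$ | $\binom nk$ |
| Subset labeling [2] | $n$ | $\binom n{k-1}$ |
| Any equivariant family, worst case (Theorem 1) | $\ge n$ | $\ge n^{k-1-o(1)}$ |
| Shared labeling, error $1/\mathrm{poly}(n)$ (Theorem 2) | $O(\log^{12}n)$ | $O(k\log^{12}n)$ |

The cycle suggests why fewer passes might suffice. Label the ends of one edge 1 and 2, and every node gets its own representation. Do the same at another edge and match equal representations. The matching is an automorphism. Pooling along a few random automorphisms restores invariance for all links at once.

The difficulty is that a general graph may need linearly many labels before all its nodes are separated, and two passes can be matched only if their labeled graphs are isomorphic. Adding one label per pass ensures this [7, 8], but costs up to $n$ passes per automorphism. Adding many labels at once usually breaks it. Can many labels be added per pass, consistently, on every graph?

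We show that they can. Every graph can be made rigid by polylogarithmically many *free blocks* of labels. These blocks can be found, and then reproduced at uniformly random positions, in polylogarithmically many passes. This leads to our main result, Theorem 2. It keeps the hypotheses of the labeling trick theorem and, with high probability, its conclusion. To compare isomorphic copies of a graph, it stores one record per isomorphism class. Section 5 removes this record at the cost of $\sqrt n\,\mathrm{polylog}(n)$ further passes.

## 2 Preliminaries

As in [1], a graph $A$ has nodes $\{1,\dots,n\}$, may be directed, and may carry node and edge features. We assume $n\ge2$. We write $(S,A)\simeq(S',A')$ if some isomorphism $A\to A'$ maps $S$ onto $S'$. Target sets are nonempty.

**Definition 1.** A function $\Gamma$ is a **structural representation** if $\Gamma(S,A)=\Gamma(S',A')\Leftrightarrow(S,A)\simeq(S',A')$. A GNN is **node-most-expressive** if $\mathrm{GNN}(i,A)=\mathrm{GNN}(j,A')\Leftrightarrow(i,A)\simeq(j,A')$.

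Throughout, AGG is an injective aggregation function. Outputs of GNN and AGG are compared in a fixed total order.

For a node sequence $X=(x_1,\dots,x_r)$, the graph $A^X$ gives each node $v$ the extra label $\{j:x_j=v\}$, encoded as an integer. Concatenation is written $XY$, and $X_I$ is the subsequence with indices in $I$. A **pass** evaluates the GNN on one labeled graph and returns its $n$ node representations.

Let $G=\mathrm{Aut}(A)$, and let $G_X$ be the subgroup fixing every entry of $X$. We call $X$ a **base** if $G_X$ is trivial. For a node-most-expressive GNN,

$$\mathrm{GNN}(v,A^X)=\mathrm{GNN}(v',A'^{X'})\iff\text{some isomorphism }A\to A'\text{ maps }(X,v)\text{ to }(X',v').\tag{1}$$

Thus one pass reveals the orbits of $G_X$, and two passes reveal whether two labeled graphs are isomorphic.

For an error probability $0<\delta\le1/2$ and a large absolute constant $C$, we put

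$$\lambda=\lceil C\ln(n/\delta)\rceil,\qquad \tau=\frac1{8\lambda}.$$

In particular, $\lambda\ge1+\log_2n$.

## 3 The limitation of equivariant labeling

Let $\mathcal F$ be a finite set of labelings of $A$, on nodes or edges. We call it **equivariant** if it is closed under $\mathrm{Aut}(A)$. Writing $A^L$ for $A$ with the labeling $L$, the passes provide the following multiset about a target set:

$$T_{\mathcal F}(S)=\big\{\!\!\big\{\ \{\!\!\{\mathrm{GNN}(i,A^L):i\in S\}\!\!\}\ :\ L\in\mathcal F\ \big\}\!\!\big\}.$$

The representations of [1] and [2] are functions of $T_{\mathcal F}(S)$, where $\mathcal F$ marks all $k$-sets or all $(k-1)$-sets. Indeed, a most expressive node representation shows whether its node is marked. One might hope that a family tailored to the graph is much smaller. In the worst case it is not.

**Theorem 1.** *Fix $k\ge2$. There are graphs with $n\to\infty$ nodes on which, for any invariant GNN, every equivariant family $\mathcal F$ such that $T_{\mathcal F}$ separates all non-isomorphic $k$-sets has $|\mathcal F|\ge n^{k-1-o(1)}$.*

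All proofs are deferred to the appendix. Our method escapes Theorem 1 in two ways: its labels break symmetry, and it pools over nodes outside $S$.

## 4 Shared labeling for multi-node representation learning

From now on, the GNN is node-most-expressive. We first define the batches of labels that can be reproduced, and then use them to state the main theorem.

### 4.1 Free blocks

The **loss** of a node $v$ measures how much its orbit shrinks when $W$ is labeled in addition to $X$:

$$\ell_X(v\mid W)=\ln\frac{|G_Xv|}{|G_{XW}v|}.$$

**Definition 2.** A sequence $Y=(y_1,\dots,y_r)$ is a **free block** over $X$ if every $y_i$ satisfies

$$|G_Xy_i|\ge2\qquad\text{and}\qquad\ell_X\big(y_i\mid (y_j)_{j\ne i}\big)\le\tau.$$

A **plan** is a base $B=B_1\cdots B_R$ in which each $B_t$ is a free block over $B_1\cdots B_{t-1}$.

In words, each node of a free block keeps almost its whole orbit when the rest of the block is labeled. Consider the line graph of a large complete graph, whose nodes are pairs of points. Two large random batches of pairs have different overlap patterns, so their passes cannot be matched. A batch of disjoint pairs covering a small fraction of the points is free, and any two such batches of equal length can be matched. The next two lemmas find and reproduce such batches in any graph, using only GNN outputs.

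**Lemma 1 (Planning).** *With $O(\lambda^{10})$ passes one can find a plan with $O(\lambda^8)$ blocks, except with probability $O(n\lambda^8e^{-\lambda})$.*

**Lemma 2 (Replay).** *Given such a plan for $A$ and a graph $A'\simeq A$, a procedure with $O(\lambda^{11})$ passes either aborts or returns an isomorphism $A\to A'$. It aborts with probability $O(n\lambda^9e^{-\lambda})$. Conditioned on not aborting, the isomorphism is uniformly distributed.*

### 4.2 Shared labeling

**Definition 3 (Shared labeling).** Let $m=(2k+1)\lambda$. A graph $A$ is processed as follows.

1. Run one unlabeled pass. If its outputs show that $A$ is isomorphic to a stored graph $A_*$, take that graph's plan $B$. Otherwise put $A_*=A$, find a plan $B$, and store both.
2. Replay $B$ independently $m+1$ times, obtaining $\psi_0,\dots,\psi_m:A_*\to A$. Put $g_t=\psi_t\psi_0^{-1}$.
3. For all sets $S$ of at most $k$ nodes, define
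$$\Gamma_0(S)=\mathrm{AGG}\big(\{\mathrm{GNN}(i,A^{\psi_0B}):i\in S\}\big),\qquad \Gamma_t(S)=\min\{\Gamma_{t-1}(S),\Gamma_{t-1}(g_tS)\},$$
and output $\Gamma(S,A)=\Gamma_m(S)$.

If planning or a replay aborts, we label the whole sequence $(1,\dots,n)$ in place of $\psi_0B$ and output $\Gamma_0$.

We now state our main theorem.

**Theorem 2.** *Given a node-most-expressive GNN, an injective AGG and $k\le n$, shared labeling uses $O(k\log^{12}(n/\delta))$ passes per $n$-node graph. For any two graphs $A,A'$ of a fixed input sequence, possibly the same graph, the following holds with probability at least $1-\delta$, simultaneously for all $S,S'$ of at most $k$ nodes:*

$$\Gamma(S,A)=\Gamma(S',A')\iff(S,A)\simeq(S',A').$$

*The direction $\Rightarrow$ holds with probability one.*

Theorem 2 shows that the GNN never needs to be told the target set. The set size $k$ moves from the exponent to a linear factor. With $k=n$, all $2^n-1$ node sets are represented using $O(n\log^{12}(n/\delta))$ passes.

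### 4.3 Discussion

**What the procedure knows.** It never inspects an edge, and it calls no isomorphism solver besides the GNN. It draws random nodes, compares GNN outputs and counts equal ones. Every pass is on an $n$-node graph with the original edges.

**Ordered targets.** For directed links and other tuples, replace AGG by concatenation. The proof is the same.

**Complexity.** Beyond the passes and their bookkeeping, step 3 makes $m$ comparisons for each set of at most $k$ nodes. If only a few sets are queried, one pass per set remains cheaper. Our bound is asymptotic, the exponent 12 is not optimized, and we make no empirical claim. Like the theorems of [1, 2], it counts passes of an idealized GNN.

## 5 Processing graphs in isolation

For link prediction in a single graph, the stored plans play no role. For many graphs processed on separate machines, it is preferable to share only a random seed. A sublinear number of passes still suffices.

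**Theorem 3.** *There are functions $\Gamma^\rho$, indexed by a random seed $\rho$, such that $\Gamma^\rho$ is a structural representation for every $\rho$. Given only $A$ and $\rho$, one can compute $\Gamma^\rho(S,A)$ for all $|S|\le k$ with probability at least $1-\delta$. The expected number of passes, over $\rho$ and the internal coins, is $O(\sqrt n\,\lambda^5+k\lambda^{12})$.*

## 6 Related work

The closest results are the labeling trick theorem [1] and its subset version [2]. Both are deterministic and use simpler labels than ours. Theorem 1 shows that the exponent of [2] is optimal in their setting, and Theorem 2 improves it exponentially outside that setting.

Symmetry-breaking embeddings [3] and random node features [9] also share passes between targets. Their invariance holds in distribution, whereas Theorem 2 gives exact equality after finitely many passes. Bevilacqua et al. [10] select marked nodes adaptively from GNN outputs, and prove that few passes identify the members of particular graph families.

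Obtaining isomorphisms or canonical forms by labeling one node at a time is classical [7, 8], and practical solvers find automorphisms by comparing random labeling sequences [11]. Combined with our pooling step, this gives $O(kn\lambda)$ passes, which does not improve on [2] for links. Lemmas 1 and 2 replace the factor $n$ by a polylogarithm.

Several ingredients of our proofs are borrowed. The pooling analysis is the second-moment argument of Erdős and Rényi [12]. Treating logarithms of subgroup indices as entropies follows [13]. Sampling a batch and filtering it comes from parallel matroid and submodular algorithms [14, 15], which bound rounds of many queries rather than the total number of queries. Theorem 3 adapts the speculation and pinning arguments of [16, 17]. The gadgets in Theorem 1 are a variant over $\mathbb F_p$ of those of Cai, Fürer and Immerman [18].

## 7 Conclusions

We showed that equivariant labeling needs $n^{k-1-o(1)}$ passes to represent all $k$-node sets, while shared labeling needs only $k\,\mathrm{polylog}(n)$. We leave open the best power of the logarithm, and whether the $\sqrt n$ term in Theorem 3 can be removed.

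## A Proof of Theorem 1

We construct graphs on which every separating equivariant family has $n^{k-1-o(1)}$ members.

For $k=2$, take a directed cycle of prime length $n\ge5$. If $|\mathcal F|<n$, every labeling in $\mathcal F$ is fixed by all rotations. The non-isomorphic links $\{1,2\}$ and $\{1,3\}$ then have the same $T_{\mathcal F}$. Now let $k\ge3$.

**Step 1: the graph.** Take $d\ge k$ and a prime $p$ with $d^{k-1}\le p\le2d^{k-1}$. View $P=\{0,\dots,kd-1\}^d$ as a subset of $\mathbb F_p^d$, and let $e_j$ be the unit vectors.

- For $a\in P$ and $s\in\mathbb F_p$, create a node $(a,s)$ with feature $a$ and an edge to $(a,s+1)$.
- Whenever $a,a+e_j\in P$ and $s,t\in\mathbb F_p$, create a node with feature $(a,j)$. Give it edges of three different types to $(a,s)$, $(e_j,t)$ and $(a+e_j,s+t)$. An edge may carry several types.

An automorphism rotates the cycle with feature $a$ by some $c(a)$, and the second kind of node forces $c(a+e_j)=c(a)+c(e_j)$. Hence $c(a)=a\cdot x$ for some $x\in\mathbb F_p^d$. Conversely, each $x$ gives exactly one automorphism. So $G=\mathbb F_p^d$. Moreover, $n\le(kd)^d(p+dp^2)=d^{d(1+o(1))}$ as $d\to\infty$.

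**Step 2: the target sets.** Let $Q=\{0,\dots,d-1\}^d$. A subspace of dimension $w$ projects injectively to some $w$ coordinates, so it contains at most $d^w$ points of $Q$. Therefore $Q$ has at least $(d^d-d^{k-2})^{k-1}\ge n^{k-1-o(1)}$ linearly independent tuples $(a_1,\dots,a_{k-1})$.

Fix one, and put $a_k=a_1+\dots+a_{k-1}\in P$. Two sets of the form $\{(a_i,s_i):i\le k\}$ are isomorphic exactly when their values $s_1+\dots+s_{k-1}-s_k$ agree. Let $S$ have all $s_i=0$. Let $S_i$ be obtained by changing $s_i$ alone so that the value becomes 1. The sets $S_i$ are isomorphic to each other, but not to $S$.

**Step 3: counting.** Let $\mathcal O\subseteq\mathcal F$ be a $G$-orbit. Its members have a common stabilizer $W^\perp$ for some subspace $W$, and $|\mathcal O|=|W|$.

If $a_i\notin W$, this stabilizer is transitive on the cycle with feature $a_i$. All nodes of that cycle then have the same representation under each labeling in $\mathcal O$. Hence $T_{\mathcal O}(S)=T_{\mathcal O}(S_i)=T_{\mathcal O}(S_1)$.

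To separate $S$ from $S_1$, some orbit must therefore have $a_1,\dots,a_{k-1}\in W$. An orbit with $\dim W=w$ serves at most $d^{w(k-1)}\le p^w=|\mathcal O|$ tuples. So $|\mathcal F|$ is at least the number of independent tuples. ∎

## B Two tools

The loss $\ell_X(v\mid W)$ lies in $[0,\ln n]$. It depends only on the set of entries of $W$, and it cannot decrease when that set grows. Write $Y_{<i}=(y_1,\dots,y_{i-1})$.

**Lemma 3.** *(a) The sum $\sum_i\ell_X(y_i\mid Y_{<i})$ does not depend on the order of $Y$.*

*(b) For all sequences $W,Y,Z$,*
$$\sum_i\big[\ell_X(y_i\mid WZY_{<i})-\ell_X(y_i\mid WY_{<i})\big]\le|Z|\ln n.$$

*Proof.* For any subgroup $K\le G$, the orbit–stabilizer theorem gives $[K:K_Y]=\prod_i|K_{Y_{<i}}y_i|$. So the sum in (a) equals $\sum_i\ln|G_Xy_i|-\ln[G_X:G_{XY}]$. With $K=G_{XW}$, the sum in (b) equals

$$\ln[K:K_Y]-\ln[K_Z:K_{ZY}]=\ln[K:K_Z]-\ln[K_Y:K_{YZ}]\le|Z|\ln n.\qquad∎$$

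Next, fix sequences $X,W$, a sequence $Z$ of at most $n$ nodes, and a threshold $\theta$. Suppose that the orbits of $G_X$ are known. An index set $J$ **covers** an index $i\notin J$ if $\ell_X(z_i\mid WZ_J)>\theta$. One pass on $A^{XWZ_J}$ finds all indices covered by $J$. An index $i\in I$ is **safe** in $I$ if $I\setminus\{i\}$ does not cover it. A safe index stays safe when other indices are deleted.

**Lemma 4 (Cleaning).** *From an index set $I_0$, one can compute a random $I\subseteq I_0$ in $\lambda^2$ passes such that:*

*(a) each index that is safe in $I_0$ lies in $I$ with probability at least $1/4$;*

*(b) except with probability $ne^{-\lambda}$, every index of $I$ is safe in $I$.*

We call a failure of (b) a *cleaning error*.

*Proof.* Start with $I=I_0$ and perform $\lambda$ rounds. In a round, draw independent subsets $J_0,\dots,J_\lambda$ of $I$, each omitting every index independently with probability $1/\lambda$. Mark $i$ if, for some $t\ge1$, the set $J_t$ omits and covers $i$. Replace $I$ by the unmarked indices of $J_0$. A round takes $\lambda$ passes.

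A safe index is never marked. It survives all rounds with probability $(1-1/\lambda)^\lambda\ge1/4$, which proves (a).

For (b), fix $i\in I$ at the start of a round, and let $q$ be the probability that $J_0\setminus\{i\}$ covers $i$. Each $J_t$ with $t\ge1$ marks $i$ with probability $q/\lambda$. For $i$ to be present and unsafe after the round, it must be unmarked and covered by $J_0\setminus\{i\}$. This has probability at most

$$q(1-q/\lambda)^\lambda\le qe^{-q}\le1/e.$$

An index that is present and unsafe at the end was present and unsafe after every round. This has probability at most $e^{-\lambda}$, and a union bound gives (b). ∎

## C Proof of Lemma 1

We find a plan with $O(\lambda^8)$ blocks in $O(\lambda^{10})$ passes. For $0\le j\le\lambda$, put

$$r_j=\lfloor n/2^j\rfloor,\qquad\tau_j=\tau\Big(1-\frac j{2\lambda}\Big).$$

Then $r_\lambda=0$, $\tau_\lambda=\tau/2$ and $\tau_{j-1}-\tau_j=1/(16\lambda^2)$.

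**The procedure.** Start with $X$ empty, and run *phases* until $X$ is a base. At the start of a phase, let $X_0$ be the current $X$ and write $\ell=\ell_{X_0}$. Let $U_0$ be the set of nodes moved by $G_{X_0}$, and let $Z_0$ list them.

A phase has *stages* $j=1,\dots,\lambda$. Stage $j$ repeats the following trial, and aborts the procedure if it has not ended after $528\lambda^4$ trials.

1. Draw a sequence $Z$ of $r_j$ independent uniform nodes of $U_{j-1}$, and compute $U=\{v\in U_{j-1}:\ell(v\mid XZ)>\tau_j\}$. If $|U|\ge(1-\frac1{2\lambda})|U_{j-1}|$, put $U_j=U$ and $Z_j=Z$, and end the stage.
2. Otherwise draw $r_j+1$ fresh independent uniform nodes of $U_{j-1}$. Clean them, using the loss $\ell(\cdot\mid X\,\cdot)$ and the threshold $\tau_j$. Append the survivors to $X$ as one block.

The sequences $Z_j$ are never appended. They witness that, from the end of stage $j$ onward,

$$|Z_j|\le r_j\qquad\text{and}\qquad\ell(v\mid XZ_j)>\tau_j\ \text{ for all }v\in U_j.\tag{2}$$

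This also holds for $j=0$, where the loss is at least $\ln2$.

**Step 1: the blocks are free.** Suppose a block $Y$ is appended to $X$ without a cleaning error. Let $y$ be an entry and $Y'$ the rest of the block. Then

$$|G_{XY'}y|\ge e^{-\tau}|G_{X_0}y|\ge e^{-\tau}|G_Xy|.$$

The middle term exceeds 1 because $y\in U_0$. Hence $|G_Xy|\ge2$, and $Y$ is free over $X$.

**Step 2: a stage appends few nodes.** Let $W$ be the value of $X$ when stage $j$ starts, and let $Y$ list all nodes appended during the stage. Without cleaning errors, monotonicity gives $\ell(y_i\mid WY_{<i})\le\tau_j$. On the other hand $y_i\in U_{j-1}$, so (2) gives $\ell(y_i\mid WZ_{j-1}Y_{<i})>\tau_{j-1}$. By Lemma 3(b),

$$|Y|\le16\lambda^2r_{j-1}\ln n\le32\lambda^3(r_j+1).\tag{3}$$

**Step 3: a stage ends in time.** Give a trial the score $\xi=1$ if it ends the stage. Otherwise let $\xi$ be the number of appended nodes divided by $r_j+1$.

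Condition on the past, and let $p$ be the probability that the trial ends the stage. A uniform node of $U_{j-1}$, independent of $Z$, lies outside $U$ with probability at least $(1-p)/(2\lambda)$. This is also the probability that a given index of the fresh sample is safe, since the other $r_j$ entries are distributed as $Z$. By Lemma 4(a),

$$\mathbb E\,\xi\ge p+\frac{(1-p)^2}{8\lambda}\ge\frac1{8\lambda}.$$

Since $e^{-\xi}\le1-\xi/2$ on $[0,1]$, the conditional expectation of $e^{-\xi}$ is at most $e^{-1/(16\lambda)}$. Set $\xi=1$ for the unused trials after the stage ends. Over $528\lambda^4$ trials we obtain $\mathbb E\,e^{-\sum\xi}\le e^{-33\lambda^3}$.

If the stage aborts without a cleaning error, then $\sum\xi\le32\lambda^3$ by (3). By Markov's inequality this has probability at most $e^{-\lambda^3}$.

**Step 4: there are few phases.** Let

$$\Phi(X)=\sum_v\ln|G_Xv|.$$

This is 0 for a base, and lies in $[1,n^2]$ otherwise. At the end of a phase, $|U_\lambda|\ge|U_0|/2$ and $Z_\lambda$ is empty. By (2), the phase lowers $\Phi$ by at least

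$$\frac{|U_0|}2\cdot\frac\tau2\ge\frac{\Phi(X_0)}{32\lambda^2},$$

where we used $\Phi(X_0)\le|U_0|\lambda$. So there are $O(\lambda^3)$ phases.

In total there are $O(\lambda^8)$ trials. Each uses $O(\lambda^2)$ passes and adds at most one block. A union bound over cleaning errors and aborted stages completes the proof. ∎

## D Proof of Lemma 2

We turn a plan for $A$ into a uniform isomorphism $A\to A'$.

**The procedure.** We maintain sequences $X$ in $A$ and $X'$ in $A'$, initially empty, and treat the blocks in order. Let $Y=(y_1,\dots,y_r)$ be the untreated part of the current block. We make up to $16\lambda$ of the following *attempts* per block.

1. Run passes on $A^X$ and $A'^{X'}$. For each $i$, independently draw $z_i$ uniformly among the nodes of $A'^{X'}$ whose representation is $\mathrm{GNN}(y_i,A^X)$.
2. Put each index into $I_0$ independently with probability $1/2$. Clean $I_0$ in $A'$, using the loss $\ell_{X'}$ and the threshold $2/3$. Let $I$ be the result.
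3. Append $Y_I$ to $X$ and $Z_I$ to $X'$, and remove $Y_I$ from $Y$.

We abort if a draw is impossible, if a block is left unfinished, or if the final graphs $A^X$ and $A'^{X'}$ are not isomorphic. Otherwise $X$ is a base, and by (1) matching equal representations gives an isomorphism. There are $O(\lambda^9)$ attempts, hence $O(\lambda^{11})$ passes.

We claim that, until a cleaning error occurs, some isomorphism maps $X$ to $X'$ and $Y$ is free over $X$. Assume this before an attempt. Identify $A'$ with $A$ through that isomorphism, and write $H=G_X$ and $\ell=\ell_X$. Then $z_i$ is uniform in $Hy_i$. Call an index set $J$ *matched* if some $h\in H$ maps $Y_J$ to $Z_J$.

Suppose $J$ is matched by $h$, and let $i\notin J$. Then

$$O_{J,i}=h(H_{Y_J}y_i)$$

is an orbit of $H_{Z_J}$. By freeness it fills at least an $e^{-\tau}$ fraction of $Hy_i$. If $z_i\in O_{J,i}$, then $J\cup\{i\}$ is matched and $\ell(z_i\mid Z_J)\le\tau$.

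**Step 1: the cleaned set is matched.** Add the indices of $I$ one at a time. Let $J\subset I$ be matched and $i\in I\setminus J$. Since $i$ is safe, the orbit $H_{Z_J}z_i$ fills at least an $e^{-2/3}>1/2$ fraction of $Hy_i$. It therefore meets $O_{J,i}$, and so equals it. Thus $I$ is matched.

The remaining block is free over $XY_I$. Indeed, for a remaining entry $y_i$, the orbit obtained by labeling all other entries is unchanged and has size at least $2e^{-\tau}>1$. The orbit in the numerator of its loss can only shrink. This proves the claim.

**Step 2: the sample has small total loss.** For the analysis only, scan $i=1,\dots,r$, starting from $M=\emptyset$, and add $i$ to $M$ whenever $z_i\in O_{M,i}$. Each index is rejected with probability at most $1-e^{-\tau}\le\tau$.

Let $D=\sum_i\ell(z_i\mid Z_{<i})$. By Lemma 3(a), we may evaluate $D$ with the indices of $M$ first. Each of these contributes at most $\tau$, and every other index at most $\ln n$. Hence

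$$\mathbb E\,D\le r\tau(1+\ln n)\le r/8.$$

**Step 3: many indices survive.** Fix $Z$, and give the indices independent uniform times $t_i\in[0,1]$. Let $f_i(t)$ be the expected loss of $z_i$ given the entries $z_j$ with $j\ne i$ and $t_j<t$. This function is nondecreasing. Ordering $Z$ by time and using Lemma 3(a),

$$D=\sum_i\int_0^1f_i(t)\,dt\ge\frac12\sum_if_i(1/2).$$

The set $I_0$ is distributed as $\{j:t_j<1/2\}$. By Markov's inequality, now also averaging over $Z$, the expected number of $i$ covered by $I_0\setminus\{i\}$ is at most $\frac32\cdot2\,\mathbb E D\le r/2$.

The event $i\in I_0$ is independent of $Z$ and $I_0\setminus\{i\}$. So $I_0$ has at least $r/4$ safe indices in expectation, and Lemma 4(a) gives $\mathbb E|I|\ge r/16$.

A block is therefore left unfinished, without a cleaning error, with probability at most $n(15/16)^{16\lambda}\le ne^{-\lambda}$. A union bound gives the stated abort probability.

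**Step 4: uniformity.** Let $\alpha\in\mathrm{Aut}(A')$. In any run, replace every drawn node $z$ by $\alpha z$, and keep all coin flips on indices. By invariance of the GNN, the new run has the same probability and makes the same decisions. It outputs $\alpha\psi$ if the old run outputs $\psi$. Since $\mathrm{Aut}(A')$ acts transitively on the isomorphisms $A\to A'$, all of them are equally likely. ∎

## E Proof of Theorem 2

We bound the number of passes and then prove the two directions. One planning run and $m+1=O(k\lambda)$ replays use $O(k\lambda^{12})$ passes.

**First direction.** In every run, $\Gamma(S,A)$ is AGG applied to the representations of $gS$ in $A^X$, for some automorphism $g$ and some base $X$. The same holds for $\Gamma(S',A')$ with some $g'$ and $X'$.

Suppose the two values agree. Since AGG is injective, $gS$ and $g'S'$ carry the same representations. By (1), there is an isomorphism $\varphi:A^X\to A'^{X'}$. It preserves representations, and these are pairwise distinct within each graph because $X$ and $X'$ are bases. Hence $\varphi(gS)=g'S'$, and $(S,A)\simeq(S',A')$.

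**Second direction.** We may assume $A\simeq A'$, so both graphs use the same $A_*$ and $B$. By Lemmas 1 and 2, planning and all replays succeed except with probability $O(kn\lambda^{10}e^{-\lambda})$. Condition on this and on $\psi_0$. Then $g_1,\dots,g_m$ are independent and uniform in $G$.

Fix a $G$-orbit $\mathcal O$ of target sets. Let $\mu_0$ be the indicator of one set minimizing $\Gamma_0$ on $\mathcal O$, and put

$$\mu_t(S)=\tfrac12\big(\mu_{t-1}(S)+\mu_{t-1}(g_tS)\big).$$

By induction, $\mu_t(S)>0$ implies $\Gamma_t(S)=\min_{\mathcal O}\Gamma_0$.

The function $\nu_t=\mu_t-1/|\mathcal O|$ sums to zero, and $g_tS$ is uniform in $\mathcal O$. The cross term in $\|\nu_t\|_2^2$ therefore has mean zero, so

$$\mathbb E\|\nu_t\|_2^2=\tfrac12\,\mathbb E\|\nu_{t-1}\|_2^2\le2^{-t}.$$

If $\mu_m$ vanishes somewhere, then $\|\nu_m\|_2^2\ge|\mathcal O|^{-2}$. This has probability at most $|\mathcal O|^22^{-m}$. There are at most $n^k$ target sets, so the sum over all orbits is at most $n^{2k}2^{-m}\le2^{-\lambda}$.

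Outside this event, transporting through $\psi_0$ gives, for every $S$,

$$\Gamma(S,A)=\min\big\{\mathrm{AGG}(\{\mathrm{GNN}(i,A_*^B):i\in T\})\ :\ (T,A_*)\simeq(S,A)\big\}.$$

The same holds for $A'$, and the right side depends only on the isomorphism class of $(S,A)$. The total failure probability is $O(n^2\lambda^{10}e^{-\lambda}+2^{-\lambda})$, which is at most $\delta$ for large $C$. ∎

## F Proof of Theorem 3

We define a base that is determined by the seed up to isomorphism, and then show how to find it quickly.

**Step 1: the representation.** Let $t=\lceil\sqrt n\rceil$. Start with $X$ empty and run *epochs* until $X$ is a base. At the start of an epoch, put $X_0=X$. Sort the set $U$ of nodes moved by $G_{X_0}$ by their representations. Fresh entries of $\rho$ select $t$ independent uniform positions of this list. Let $C_1,\dots,C_t$ be the $G_{X_0}$-orbits at those positions.

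In step $j=1,\dots,t$, let $D_j$ be a largest orbit of the current $G_X$ inside $C_j$, with ties broken by representation. Append any node of $D_j$ to $X$. The first step of an epoch labels a new node, so there are at most $n$ epochs.

By (1) and induction, the isomorphism class of the final $A^X$ depends only on $\rho$ and the class of $A$. Hence

$$\Gamma^\rho(S,A)=\min_{g\in G}\mathrm{AGG}\big(\{\mathrm{GNN}(i,A^X):i\in gS\}\big)$$

is well defined and invariant. It separates non-isomorphic sets by the first direction in Appendix E.

Given $X$, we compute $\Gamma^\rho$ as in Definition 3, with $A_*=A$ and with $X$ in place of $\psi_0B$. This takes $O(k\lambda^{12})$ passes. It remains to find $X$.

**Step 2: most steps are predictable.** Give step $j$ the cost $s_j=\ln(|C_j|/|D_j|)$, and let $\sigma$ be the total cost over all epochs. We have $s_j\le\ell_{X_0}(v\mid X)$ for every $v\in C_j$. Also, $C_j$ is distributed as the orbit of a uniform node of $U$, independently of earlier steps. Given those steps,

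$$\mathbb E\,s_j\le\frac{\Phi(X_0)-\Phi(X)}{|U|}\le\Big(1-\frac{\Phi(X)}{\Phi(X_0)}\Big)\ln n.$$

The bracket is at most the relative drop of $\Phi$ over the whole epoch. Since $1-x\le-\ln x$, these drops sum to at most $1+2\ln n$ over all epochs. So $\mathbb E\,\sigma=O(t\lambda^2)$.

A step of cost below $\ln2$ has $|D_j|>1$ and labels a new node. There are therefore at most $(n+\sigma/\ln2)/t$ epochs.

**Step 3: taking many steps at once.** We simulate an epoch in *rounds*. For each power of two $u$ not exceeding the number of remaining steps, draw $\Theta(\lambda)$ independent uniform tuples from the product of the next $u$ sets $C_j$. Run one pass for each, with the tuple appended to $X$. Accept $u$ if three quarters of these labeled graphs lie in one isomorphism class. For the largest accepted $u$, if any, append a tuple from that class. Then take one more step directly, if one remains. A round uses $O(\lambda^2)$ passes.

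The class of the true next $u$ steps has probability $e^{-s}$, where $s$ is their total cost. Any class of probability above $1/2$ is the true one, because each of its entries lies in an orbit filling more than half of its $C_j$.

By Hoeffding's inequality, a test has the following two properties except with probability $e^{-\lambda}$.

- A class of probability at least $0.9$ is accepted.
- No class of probability at most $1/2$ is accepted. Here we take a union bound over the sampled tuples.

There are always at most $nt$ rounds. So all tests have these properties except with probability $O(n^2\lambda e^{-\lambda})$. For large $C$, this event adds $O(1)$ to the expected number of passes, and the total error stays below $\delta$.

Outside this event the simulation is correct. Cut each epoch greedily into pieces, ending a piece as soon as its cost exceeds $0.1$. There are $O(\sqrt n+\sigma)$ pieces in total. A piece without its last step has cost at most $0.1$, and $e^{-0.1}>0.9$. So each round completes at least half of what remains of the current piece, and a piece takes $O(\lambda)$ rounds.

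The expected number of passes is therefore $O\big(\lambda^3(\sqrt n+\mathbb E\,\sigma)\big)=O(\sqrt n\,\lambda^5)$. ∎
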